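# Limits of Centroid Tracking in Time-Varying Coverage Control via Sphere Packings

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how closely $n\ge2$ agents can follow the centroids of their Voronoi cells when a smooth positive density on a convex body in $\mathbb R^d$ varies arbitrarily with time. We measure the largest agent-to-centroid distance, in the limit superior over time and in the worst case over densities. Any continuous collision-free motion is allowed, including centralized motions that know the future and have no speed limit. On an interval of length $L$, the optimal error is exactly $L/(2n)$, and agents that never move attain it. For $d\ge2$, the optimal error is positive and lies asymptotically between the packing and covering radii of the domain. Thus, as $n\to\infty$, motion improves on standing still by a factor of at most $2/\sqrt3$ in the plane and at most $2$ in any dimension. The lower bounds use time-periodic mixtures of narrow Gaussians, which may vary arbitrarily slowly.

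## I. Introduction

In coverage control [2], a team of agents spreads over a domain according to a density that records where service is needed. The critical points of the usual coverage cost are the centroidal Voronoi tessellations (CVT), in which each agent sits at the centroid of its cell. When the density changes with time, a standard objective is to drive every agent-to-centroid distance to zero. Bao, Cortés, and Martínez [1] pose this objective for arbitrary time-varying densities and address it under an invertibility hypothesis. We ask how small these distances can be made, by any algorithm, once that hypothesis is dropped.

*Background.* Let $p$ and $c$ collect the positions and centroids. The centralized law TVD-C of [3], [4] makes $p-c$ decay exponentially as long as $I-\partial c/\partial p$ is invertible. Truncating a Neumann series for the inverse gives the distributed laws TVD-D$_k$. The 2-hop law TVD-SP$_\epsilon$ of [1] computes the velocity on a fast time scale. By [1, Theorem 4.1], it follows TVD-C to within $O(\epsilon)$ when the inverse exists and is locally Lipschitz.

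Invertibility is known to be delicate. The work [4] reports its momentary failure in a simulation. Keene, Manzie, Chapman, and Dower [5] point out that CVTs can undergo saddle-node bifurcations. They treat densities transported by a known diffeomorphism, using a correspondingly deformed metric, and leave open the design of a decentralized controller with stability guarantees for general density dynamics. The loss of one branch of CVTs does not by itself give a lower bound, because the agents may follow another branch, possibly of saddle points, or move spare agents into place beforehand. We know of no earlier lower bound on the centroid error that holds for all motions and all team sizes.

The model of continuous but arbitrarily fast motion is taken from the theory of topological stability [6]. It is applied in [7] to the cost of moving $k$-centers, which is a different performance measure. Disk covering and sphere packing appear as deployment objectives in [8].

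*Statement of Contributions.* Let $E_n$ be the optimal worst-case centroid error of $n\ge2$ agents on a fixed convex body, and let $R_n$ be the covering radius, which stationary agents guarantee. We prove that $E_n=R_n$ on an interval. For $d\ge2$, we prove that $E_n>0$ for every $n\ge2$, that $E_n$ has order $n^{-1/d}$, and that
$$\liminf_{n\to\infty}E_n/R_n\ \ge\ (\delta_d/\theta_d)^{1/d}\ \ge\ 1/2,$$
where $\delta_d$ and $\theta_d$ are the sphere packing and covering densities. The middle term is $\sqrt3/2$ in the plane. In particular, no algorithm extends the tracking guarantee of [1] to all smooth positive densities.

The proofs use a density that captures the agents one at a time and stores them at the points of a packing until none is left. The results concern the worst instants and densities of unrestricted contrast. They make no claim about time averages or the value of the coverage cost.

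## II. Preliminaries

We collect here the geometric notation and one topological tool.

*Voronoi Partitions.* Throughout, $Q\subset\mathbb R^d$ is compact and convex with nonempty interior, volume $|Q|$, and diameter $D$. The norm is Euclidean, $B(x,r)$ is the closed ball, and $\omega_d=|B(0,1)|$. The Voronoi cells of $p=(p_1,\dots,p_n)$ are
$$V_i(p)=\{q\in Q:\|q-p_i\|\le\|q-p_j\|\text{ for all }j\}.$$
We call $p$ a *configuration* if its points are distinct and its cells have positive volume. Any $n$ distinct points of $Q$ qualify.

We use the parallel axis identity. If real numbers $\pi_j$ have sum $m>0$ and $\bar x=m^{-1}\sum_j\pi_jx_j$, then
$$\sum_j\pi_j\|x_j-q\|^2=\sum_j\pi_j\|x_j-\bar x\|^2+m\|q-\bar x\|^2. \tag{1}$$

*Packings and Coverings.* The covering radius $R_n$ is the least radius for which $n$ balls centered in $Q$ cover $Q$. Let $\delta_d$ be the supremum of the densities of periodic packings of $\mathbb R^d$ by equal balls, and $\theta_d$ the infimum for periodic coverings; see [9]. Scaling a periodic covering, keeping the balls that meet $Q$, and projecting their centers onto $Q$ gives
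$$\limsup_{n\to\infty}n^{1/d}R_n\le(\theta_d|Q|/\omega_d)^{1/d}. \tag{2}$$
Doubling the radii of a maximal packing with a given period produces a covering, so $\theta_d\le2^d\delta_d$.

*Tracks.* Continuous curves of unbounded speed need not converge to a curve, so we use a weaker object. Let $K$ be a compact metric space. A compact set $\Gamma\subset[0,T]\times K$ is a *track* if each slice $\Gamma_t=\{r:(t,r)\in\Gamma\}$ is nonempty and connected. Graphs of continuous curves are tracks, and so are time reversals of tracks.

**Lemma 2.1.** *(i) The part of a track over any closed time interval is connected. (ii) Every sequence of tracks has a subsequence converging to a track in the Hausdorff metric.*

*Proof.* (i) Suppose that this part is split into two disjoint nonempty compact sets. Each slice lies in one of them. Their projections then split the interval into two disjoint nonempty compact sets, which is impossible.

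(ii) By compactness of the Hausdorff metric, a subsequence $\Gamma^m$ converges to a compact set $\Gamma$, whose slices are nonempty. Suppose that disjoint open sets $U,U'$ cover $\Gamma_t$ and both meet it. Choose a closed interval $I$, a neighborhood of $t$ in $[0,T]$, such that $\Gamma$ misses $I\times(K\setminus(U\cup U'))$. For large $m$, the track $\Gamma^m$ also misses this compact set, and it meets both $I\times U$ and $I\times U'$. This contradicts (i). ∎

We use (i) repeatedly in the following form. If a continuous function omits a value on the part of a track over an interval, then it stays on one side of that value there.

## III. Problem Statement

Let $\phi:Q\times\mathbb R_{\ge0}\to\mathbb R_{>0}$ be smooth. The centroids and the *error* of a configuration are
$$c_i(p,t)=\frac{\int_{V_i(p)}q\,\phi(q,t)\,dq}{\int_{V_i(p)}\phi(q,t)\,dq},\qquad e(p,t)=\max_i\|p_i-c_i(p,t)\|.$$
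A *motion* is a continuous curve of configurations. The objective in [1] is $e(p(t),t)\to0$. We study
$$E_n=\sup_\phi\ \inf_{p(\cdot)}\ \limsup_{t\to\infty}e(p(t),t). \tag{3}$$
The motion, including its initial condition, is chosen after the whole density is known. A lower bound on $E_n$ therefore applies to every control law.

If the agents stay at $n$ distinct centers of an optimal covering, then $V_i\subset B(p_i,R_n)$. Their error is at most $R_n$ for every density, so
$$E_n\le R_n. \tag{4}$$
A single agent can follow the centroid of $Q$, so $E_1=0$. From now on, $n\ge2$.

Our lower bounds use Gaussian mixtures with a common variance,
$$\phi_\sigma(q,t)=\sum_{j\in J}w_j(t)\,G_\sigma(q-x_j(t)),\qquad G_\sigma(q)=\frac{e^{-\|q\|^2/(2\sigma^2)}}{(2\pi\sigma^2)^{d/2}}, \tag{5}$$
with $J$ finite and $w_j\ge0$. We call $\rho>0$ *unattainable* for $n$ agents if there is a smooth, positive, time-periodic density (5), with at most $n+d$ nonzero weights at any time, for which every motion has error greater than $\rho$ at some instant of each successive period. In that case $E_n\ge\rho$.

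## IV. Capturing Agents via Moving Point Masses

We first let $\sigma\to0$ to obtain a problem about weighted points. We then show how such points can capture agents and keep them.

### A. Reduction to Point Masses

A *schedule* on $[0,T]$ is a finite set $J$ of *sites*, with positions $x_j(t)\in\operatorname{int}Q$ and weights $w_j(t)\ge0$ of positive sum. Its barycenter is $g=\sum_jw_jx_j/\sum_jw_j$. We often name a site by its position.

Our schedules consist of finitely many *stages*. In each stage, positions and weights follow a smooth path, which is straight unless stated otherwise. The pace is smooth, zero near both ends of the stage, and positive in between. Sites not yet introduced have weight zero. Running a schedule forward and backward repeatedly makes (5) smooth and periodic.

Fix positions, weights, and $0\le\rho\le D$. A vector $r\in[0,2D]^J$ is a *$\rho$-state* if there is a finite family of points $a$, each with a mass $m_a>0$ and a probability vector $\lambda_a$ on $J$, such that
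$$\sum_am_a\lambda_{aj}=w_j\quad\text{for all }j, \tag{6a}$$
$$\|a-x_j\|\ge r_j\quad\text{for all }a,j,\quad\text{with equality if }\lambda_{aj}>0, \tag{6b}$$
$$\|a-\bar a\|\le\rho\quad\text{for all }a,\quad\text{where }\bar a=\sum_j\lambda_{aj}x_j. \tag{6c}$$
Such a family is a *representation* of $r$, and its members are *servers*. We say that $a$ *serves* $j$ if its *share* $m_a\lambda_{aj}$ is positive. If $w_j>0$, then $r_j$ is the distance from $x_j$ to the nearest server. For $\rho=0$, this is self-consistency [10] with ties split arbitrarily.

By Carathéodory's theorem for cones, applied to (6a), every state has a representation with at most $|J|$ servers. Passing to subsequences and discarding servers whose mass vanishes shows that being a state is a closed condition in $(\rho,x,w,r)$.

A *$\rho$-track* of a schedule is a track whose slices consist of $\rho$-states. It is an *$(n,\rho)$-track* if each of its points $(t,r)$ has a representation with the following two properties.

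- **(P1)** There are at most $n$ servers.
- **(P2)** Suppose that the schedule is constant near $t$, and that the sites of positive weight are the vertices of a $d$-simplex containing $B(g,\gamma)$ for some $\gamma>2\rho$. Then some server fails to serve some vertex.

**Lemma 4.1.** *If a schedule has no $(n,\rho)$-track, then, for all sufficiently small $\sigma$, every motion of $n$ agents has error greater than $\rho$ for $\phi_\sigma$ at some time in $[0,T]$.*

*Proof.* Suppose that motions $p^\sigma$ with error at most $\rho$ on $[0,T]$ exist along a sequence $\sigma\to0$. Put
$$r_j^\sigma(t)=\min_i\|p_i^\sigma(t)-x_j(t)\|\le2D.$$
By Lemma 2.1, we may assume that the graphs of $r^\sigma$ converge to a track $\Gamma$. We show that $\Gamma$ is an $(n,\rho)$-track.

Let $(t,r)\in\Gamma$, and choose $t_\sigma\to t$ with $r^\sigma(t_\sigma)\to r$. Write $p_i^\sigma,V_i^\sigma,c_i^\sigma$ for the positions, cells, and centroids at time $t_\sigma$. Along a subsequence,
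$$p_i^\sigma\to p_i,\qquad\int_{V_i^\sigma}G_\sigma(q-x_j(t_\sigma))\,dq\to f_{ij}.$$
Since the sites are interior, $\sum_if_{ij}=1$. Take as servers the $p_i$ with $m_i=\sum_jw_jf_{ij}>0$, and set $\lambda_{ij}=w_jf_{ij}/m_i$. Then (6a) and (P1) hold. If $f_{ij}>0$, the cells $V_i^\sigma$ contain points tending to $x_j$, which gives the equality in (6b). For each server, $c_i^\sigma\to\sum_j\lambda_{ij}x_j$, which gives (6c).

In the situation of (P2), suppose that every server serves every vertex. If two agents gave servers, the distance from their bisecting hyperplane to each vertex would tend to zero. This is impossible for a $d$-simplex. So there is only one server, say $p_1$, and $\|p_1-g\|\le\rho$.

For small $\sigma$, the convex set $V_1^\sigma$ carries more than half of the Gaussian at each vertex. It therefore contains every vertex, and hence $B(g,\gamma)$. For $i\ne1$, it follows that
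$$\operatorname{dist}(p_i^\sigma,V_1^\sigma)\ge\tfrac12\|p_i^\sigma-p_1^\sigma\|\ge\gamma-\rho-o(1).$$
Thus $\operatorname{dist}(c_i^\sigma,V_1^\sigma)\ge\gamma-2\rho-o(1)$. The set $Q\setminus V_1^\sigma$ has positive volume because $n\ge2$. By Jensen's inequality on each cell, the $\phi_\sigma$-weighted mean of $\operatorname{dist}(\cdot,V_1^\sigma)$ over this set is at least $\gamma-2\rho-o(1)$.

We bound the same mean from above in polar coordinates about each vertex. A ray from a vertex meets $Q\setminus V_1^\sigma$ in an interval of radii $(s_0,s_1]$. The radial weight is $f(s)=s^{d-1}e^{-s^2/(2\sigma^2)}$, and the distance to $V_1^\sigma$ is at most $u=s-s_0$. The ratio
$$\mathbf 1_{\{u\le s_1-s_0\}}\,f(s_0+u)/f(u)$$
is nonincreasing in $u>0$. By Chebyshev's integral inequality, the mean of $u$ on the interval is at most $\int_0^\infty uf\big/\int_0^\infty f\le\sigma\sqrt d$. Averaging over rays and vertices gives $\gamma-2\rho-o(1)\le\sigma\sqrt d$, a contradiction. ∎

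### B. Holding and Capturing

Fix $\rho<\hat\rho<h/2$ with $h\le D$, and put
$$\mu=(\hat\rho-\rho)/D,\qquad\xi=\mu/n.$$
A nonempty set $S$ of sites is

- *separated* if its sites are at mutual distance at least $h$;
- *dominant* if its weights are positive and $\sum_{j\notin S}w_j\le\mu\min_{j\in S}w_j$;
- *held* in a state $r$ if $r_j\le\hat\rho$ for all $j\in S$.

If $S$ is separated and held, no server serves two of its sites. The next result says that such sites carry their servers with them.

**Lemma 4.2.** *A dominant single site is held in every $\rho$-state. If $S$ is separated and dominant throughout a closed time interval, and is held at one point of a $\rho$-track over that interval, then it is held at all such points.*

*Proof.* Suppose that $S$ is dominant and that no server serves two of its sites. The servers of $j\in S$ have total mass at least $w_j$, of which at most $\mu w_j$ comes from other sites. One of them therefore has $1-\lambda_{aj}\le\mu$, and
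$$r_j=\|a-x_j\|\le\rho+\mu D=\hat\rho.$$
This proves the first claim. If $S$ is separated and $\max_{j\in S}r_j<h/2$, then no server serves two sites of $S$. Hence $\max_{j\in S}r_j$ omits the interval $(\hat\rho,h/2)$, and the second claim follows by connectedness. ∎

We now enlarge a held set. A new site could be served by drawing an agent away from the nearest old site. We place a second old site so that, on the way, this agent would lose its own site to a neighbor and be left far from its centroid.

**Lemma 4.3.** *Let $S$ be a separated set of sites of weight $1$, with all other weights zero. Let $x,u\in S$ be distinct, let $y\notin S$ be a site, and put $L=\|x-y\|$. Assume that*
$$\|x-u\|\le L-h,\qquad\|z-y\|\ge L+h\quad\text{for all }z\in S\setminus\{x\}. \tag{7}$$
*There are four stages, changing only $w_x,w_y$ and ending with both equal to $1$, such that every $\rho$-track on which $S$ is held at the start has $S\cup\{y\}$ held at the end.*

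*Proof.* Move $(w_x,w_y)$ along
$$(1,0)\to(\xi,0)\to(\xi,\xi^2)\to(\xi^2,\xi)\to(1,1).$$
During the first two stages $S$ is dominant, so it stays held. At the start of the third stage we thus have $r_x\le\hat\rho$ and $r_y\le L+\hat\rho$.

During the third stage, $x$ and $y$ have positive weight. The set $S'=S\setminus\{x\}$ is dominant, since $\xi+\xi^2\le\mu$, so it stays held. Call a server *anchored* if it serves a site of $S'$. It then lies within $\hat\rho$ of that site. We make three observations about this stage.

First, an anchored server of $y$ forces $r_y\ge L+h-\hat\rho>L+\hat\rho$. Any other server of $y$ has $\bar a\in[x,y]$ and forces $r_y\le L+\rho$. By connectedness and the initial bound, $y$ never has an anchored server.

Second, the server of $u$ shows that $r_x\le L-h+\hat\rho$. If some server serves both $x$ and $y$, then $r_y\ge L-r_x\ge h-\hat\rho>\hat\rho$. Otherwise the servers of $y$ serve only $y$, and $r_y\le\rho$. By connectedness, the same alternative holds throughout the stage. At its end, the servers of $y$ have total mass at least $\xi$, of which at most $\xi^2$ comes from $x$. One of them has $1-\lambda_{ay}\le\xi$, so $r_y\le\rho+\xi D\le\hat\rho$. Hence $r_y\le\rho$ throughout, and no server serves both $x$ and $y$.

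Third, a server of $x$ is now either anchored, giving $r_x\ge h-\hat\rho$, or serves only $x$, giving $r_x\le\rho$. The initial bound selects the second alternative throughout.

Thus $S\cup\{y\}$ is held at the end of the third stage. This set is separated and dominant during the fourth stage, so Lemma 4.2 completes the proof. ∎

## V. Optimal Worst-Case Tracking Error

We now assemble these stages into schedules that have no $(n,\rho)$-track.

### A. Exact Value on an Interval

**Theorem 5.1.** *Let $Q$ be an interval and $n\ge2$. Every positive $\rho<|Q|/(2n)$ is unattainable. Hence*
$$E_n=R_n=\frac{|Q|}{2n}.$$

*Proof.* Choose $h$ with $2\rho<h<|Q|/n$, and translate so that $[0,nh]\subset\operatorname{int}Q$. Take $\hat\rho,\mu,\xi$ as in Section IV-B. The schedule will begin and end with two sites of weight $1$, at $0$ and $nh$. Suppose that it has an $(n,\rho)$-track.

We claim that, at the initial and final times,
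$$\text{both sites have radius }r_j\le\rho. \tag{8}$$
Property (P2) applies with $\gamma=nh/2>2\rho$. So some server serves only one of the sites, say $y$, and $r_y\le\rho$. Since the weights are equal, some server of the other site $x$ has $\lambda_{ax}\ge1/2$. Its distance from $y$ is at least $nh/2-\rho>\rho$, so it does not serve $y$. Hence $r_x\le\rho$, proving (8).

*Step 1: capture all agents.* Move the site at $0$ to $(n-1)h$. Both sites stay held by Lemma 4.2. Suppose that $k$ sites of weight $1$ are held at $(n-k+1)h,\dots,nh$, where $2\le k<n$. Apply Lemma 4.3 with
$$y=0,\qquad x=(n-k+1)h,\qquad u=x+h.$$
Condition (7) holds because $x\ge2h$. Then move the new site to $(n-k)h$. By induction, we obtain $n$ held sites at $h,2h,\dots,nh$.

*Step 2: add a site that has no agent.* Let $x$ be the site at $h$. Lower the other $n-1$ weights to $\xi$. Then raise the weight of a new site $y=0$ to $\xi^2$. The $n$ old sites remain dominant, and hence held. They have $n$ distinct servers, and in a representation with (P1) there are no others. Therefore $r_y\ge h-\hat\rho>\rho$.

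*Step 3: sweep the agents to one end.* Move the $n$ old sites linearly to $nh$. The site $x$ remains leftmost among them. It is dominant on its own, so $r_x\le\hat\rho$.

Let $a$ be a server of $y$. If it serves only $y$, then $r_y\le\rho$. Otherwise it serves a site $z\ge x$. In that case $a\ge x-\hat\rho$, since otherwise a server of $x$ would be strictly closer to $z$. This gives $r_y\ge h-\hat\rho$. By connectedness and Step 2, the second alternative holds throughout. At the end, some server serves both $y$ and a site at $nh$.

*Step 4: equalize the weights.* Keeping $w_x=1$, raise $w_y$ to $1$ and lower the remaining weights to zero. If some server serves both $y$ and a site at $nh$, then $r_x+r_y\ge nh$. Otherwise $r_x+r_y\le2\rho$. The first alternative holds at the start, and therefore at the end. This contradicts (8).

At most $n+1$ weights are positive at any time, so $\rho$ is unattainable by Lemma 4.1. The formula follows from (4). ∎

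**Example 5.2.** For two agents on $[0,1]$, no capture is needed and three Gaussians suffice. The left agent follows a heavy bump to the midpoint, and light bumps are placed near both ends. As the heavy bump continues to the right, the left agent cannot hand it over, because its centroid would move to the left end. It is therefore swept to the right, and is stranded when the left bump grows. By Theorem 5.1, this forces errors arbitrarily close to $1/4$, the value guaranteed by standing at $1/4$ and $3/4$. •

### B. Packing Bound in Higher Dimensions

For $d\ge2$, the analogue of (8) fails. Agents lined up perpendicular to the segment between two sites can all serve both. Lemma A.1 in the Appendix gives an initial schedule that excludes this state. After it, the construction only has to store the captured agents.

**Theorem 5.3.** *Let $d\ge2$. There are $y\in\operatorname{int}Q$ and $\ell_0>0$, depending only on $Q$, with the following property. Suppose that $n\ge2$, that $0<4s\le\ell\le\ell_0$, and that $\operatorname{int}Q\setminus B(y,\ell)$ contains $n-2$ points at mutual distance at least $s$. Then every positive*
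$$\rho<\frac s2\sqrt{1-\frac{s^2}{4\ell^2}} \tag{9}$$
*is unattainable for $n$ agents. Consequently, $E_n>0$ for all $n\ge2$, and*
$$\Big(\frac{\delta_d|Q|}{\omega_d}\Big)^{1/d}\le\liminf_{n\to\infty}n^{1/d}E_n\le\limsup_{n\to\infty}n^{1/d}R_n\le\Big(\frac{\theta_d|Q|}{\omega_d}\Big)^{1/d}. \tag{10}$$

*Proof.* Take $\rho_0$ and the final sites $x_0,x_1$ from Lemma A.1. Let $y$ be the position of $x_1$. Choose $\ell_0\le\min\{\rho_0,\|x_1-x_0\|\}$ with $B(y,\ell_0)\subset\operatorname{int}Q$. Put $h=s\sqrt{1-s^2/(4\ell^2)}>2\rho$, and take $\hat\rho$ as in Section IV-B.

Start with the schedule of Lemma A.1. On any $(n,\rho)$-track, its two final sites are held. With $v=(x_1-x_0)/\|x_1-x_0\|$, move $x_1$ and $x_0$, respectively, to
$$x=y-2hv,\qquad u=y-3hv. \tag{11}$$
Their distance stays at least $h$, so they stay held.

Order the given points $z_1,\dots,z_{n-2}$ by nonincreasing distance from $y$. For each $k$ in turn, perform three operations.

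1. Rotate the unit vector $v$ in (11) until it points from $y$ toward $z_k$.
2. Apply Lemma 4.3 to a new site at $y$.
3. Move the new site along the segment from $y$ to $z_k$.

During the rotation, $x$ and $u$ stay at distance at least $\ell-3h\ge h$ from the stored sites. Condition (7) holds with $L=2h$. In the last operation, the new site moves away from $x$ and $u$.

It remains to compare the moving site with $z_i$ for $i<k$. Write its position as $q=(1-\tau)z_k+\tau y$ with $\tau\in[0,1]$. Since $\|y-z_i\|\ge\|y-z_k\|\ge\ell$,
$$\begin{aligned}\|q-z_i\|^2&=(1-\tau)\|z_k-z_i\|^2+\tau\|y-z_i\|^2-\tau(1-\tau)\|y-z_k\|^2\\&\ge(1-\tau)s^2+\tau^2\ell^2\ \ge\ s^2-\frac{s^4}{4\ell^2}=h^2.\end{aligned}$$
The sites of positive weight thus stay separated, and all of them are held after each operation.

One more application of Lemma 4.3 gives $n+1$ separated held sites of positive weight. This contradicts (P1). At most $\max\{d+2,n+1\}\le n+d$ weights are positive at any time, so $\rho$ is unattainable by Lemma 4.1.

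Taking $s$ small gives $E_n>0$. To prove (10), fix $\ell\le\ell_0$ and a periodic set $\Lambda$ with mutual distances at least $1$ and $\nu$ points per unit volume. Put
$$s=\big(\nu(|Q|-\omega_d\ell^d)/n\big)^{1/d}.$$
By averaging, some translate of $s\Lambda$ has at least $n$ points in $\operatorname{int}Q\setminus B(y,\ell)$. As $n\to\infty$, (9) yields
$$\liminf_{n\to\infty}n^{1/d}E_n\ge\tfrac12\big(\nu(|Q|-\omega_d\ell^d)\big)^{1/d}.$$
Letting $\ell\to0$ and $\nu\omega_d2^{-d}\to\delta_d$ proves the first inequality. The others are (4) and (2). ∎

**Example 5.4.** The hexagonal lattice has packing density $\pi/\sqrt{12}$ and covering density $2\pi/\sqrt{27}$. In three dimensions, the face-centered cubic packing has density $\pi/\sqrt{18}$ and the body-centered cubic covering has density $5\sqrt5\,\pi/24$; see [9]. These values give Table I. On the square $[-10,10]^2$ used in the simulations of [1], we obtain $10.74\le\sqrt n\,E_n\le12.41$ for all sufficiently large $n$. •

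**Table I.** Optimal error relative to the guarantee of standing still.

| Dimension | Bound |
|---|---|
| $1$ | $E_n/R_n=1$ for all $n\ge2$ |
| $2$ | $\liminf E_n/R_n\ge\sqrt3/2>0.86$ |
| $3$ | $\liminf E_n/R_n>0.79$ |
| any | $\liminf E_n/R_n\ge1/2$ |

We close this section with the consequences for the control laws of Section I.

**Corollary 5.5.** *For every $Q$ and $n\ge2$, there are $\rho>0$ and a smooth positive time-periodic density $\phi$ with the following properties.*

1. *No solution of TVD-C is a motion on all of $[0,\infty)$, whatever its initial condition and positive gain.*
2. *Every motion on $[0,\infty)$, including any produced by TVD-D$_k$ or TVD-SP$_\epsilon$ for any $k$ or $\epsilon$, has $\limsup_{t\to\infty}e\ge\rho$.*
3. *Both statements persist if $\phi$ is slowed down by any constant factor. They also persist, with $\rho/2$ in place of $\rho$, for every smooth $\tilde\phi$ with $1\le\tilde\phi/\phi\le1+\rho/(2D)$.*

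*Proof.* Theorems 5.1 and 5.3 give statement 2. Along a solution of TVD-C with gain $\kappa>0$, one has $\frac{d}{dt}(p-c)=-\kappa(p-c)$, so statement 1 follows. Motions are preserved by rescaling time. Finally, replacing $\phi$ by $\tilde\phi$ moves the centroid $c_i$ by
$$\int_{V_i}(q-c_i)(\tilde\phi-\phi)\,dq\Big/\int_{V_i}\tilde\phi\,dq,$$
which has norm at most $\rho/2$. ∎

## VI. Conclusions

We have bounded the worst-case centroid error that any continuous collision-free motion of $n\ge2$ agents can guarantee for arbitrary smooth positive densities. Standing still is exactly optimal on an interval. On a fixed convex body, it is asymptotically optimal within a factor $2/\sqrt3$ in the plane and $2$ in any dimension. A guarantee of vanishing error, such as the one sought in [1], must therefore restrict the density.

Two questions remain open. For $d\ge2$, we do not know where the optimal constant lies between the two sides of (10). Also, the width $\sigma$ comes from a compactness argument, so our bounds do not address densities whose contrast or spatial derivatives are bounded independently of $n$.

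## Appendix

**Lemma A.1.** *Let $d\ge2$. There are $\rho_0>0$ and a schedule, depending only on $Q$, with at most $d+2$ positive weights at any time, such that the following holds. The schedule ends with two distinct sites $x_0,x_1$ of weight $1$ and all other weights zero. For all $n\ge2$ and $\rho\le\rho_0$, every $(n,\rho)$-track has $r_0,r_1\le\rho$ at the final time.*

*Proof.* We construct the time reversal of the required schedule, which we call the *growth schedule*. It leads from two sites to the vertices of a $d$-simplex. In Steps 1–3 we study its $0$-tracks, always merging coincident servers.

*Step 1: lumped states.* At each time we designate as *vertices* some sites of positive weight whose convex hull $\Delta$ contains all sites of positive weight. Given a state, call $q\in\Delta$ *exposed* if $\|q-x_j\|\ge r_j$ for every vertex. Say that $q$ *touches* $x_j$ if equality holds. Servers are exposed and touch the vertices that they serve. Put
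$$\Psi=\max_{\text{vertices }x_j}\big(\|x_j-g\|^2-r_j^2\big).$$
Writing an exposed point as a convex combination of vertices and using (1), we get
$$\|q-g\|^2\le\Psi\quad\text{for every exposed }q. \tag{12}$$
By (6a), the mass-weighted mean of the servers is $g$. Hence $\Psi\ge0$, with equality exactly when there is a single server. We call such a state *lumped*.

When the vertices are affinely independent, we have three facts.

- **(F1)** If an exposed point $q$ touches all vertices of a face containing an exposed point $q'$, then $q=q'$. Indeed, (1) with the barycentric coordinates of $q'$ gives $\|q-q'\|^2\le0$.
- **(F2)** Two points of a face of positive dimension coincide if their distances to all but one of its vertices agree. They have the same projection on the affine hull of those vertices and the same distance from it, and they lie on the same side.
- **(F3)** Suppose that $\Delta$ is fixed during a stage, and that every server within some fixed distance of $g$ touches all vertices other than $x_0$. By (12) and (F2), $\Psi$ omits an interval $(0,\psi]$. A $0$-track with one lumped state in this stage is therefore lumped throughout the stage.

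*Step 2: the growth schedule.* Begin with distinct interior sites $x_0,x_1$ of weight $1$. Round $k$, for $k=1,\dots,d-1$, starts with affinely independent vertices $x_0,\dots,x_k$ of weight $1$. It has four stages.

- **(a)** Raise the weight of a new site $x_{k+1}$, located at $x_k$, from $0$ to $1$.
- **(b)** Declare $x_{k+1}$ a vertex. Move it a small distance $\zeta$ orthogonally to the affine hull of $x_0,\dots,x_k$.
- **(c)** Introduce a site $z=\frac34x_0+\frac14x_k$. As $s$ goes from $0$ to $1$, set $w_z=s$, $w_0=1-3s/4$, and $w_k=1-s/4$.
- **(d)** Undo (c).

Stages (c) and (d) preserve the total weight and the barycenter. We claim that, for suitable $\zeta$, a $0$-track with a lumped state at the start of the round has only lumped states at its end.

Fact (F3) applies to (a), since $g$ stays in the relative interior of $\Delta$. It gives $\psi>0$ such that $\Psi$ omits $(0,\psi]$ at the start of (b). We may decrease $\psi$ freely. Since being a state is a closed condition, we can then choose $\zeta$ so small that the sites remain interior and no state in (b) has $\Psi=\psi$. By connectedness, $\Psi<\psi$ on the track at the end of (b).

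Let $\beta_0,\dots,\beta_{k+1}$ be the barycentric coordinates of the new simplex. The functions $\beta_0,\dots,\beta_{k-1},\beta_k+\beta_{k+1}$ are the barycentric coordinates of the orthogonal projection onto the old affine hull. They do not depend on $\zeta$, and at $g$ they equal $(1,\dots,1,2)/(k+2)$. We may thus choose $\psi$, before $\zeta$, so that every point within $\sqrt\psi$ of $g$ satisfies
$$\beta_0,\dots,\beta_{k-1}>0,\qquad\beta_0<\beta_k+\beta_{k+1}<3\beta_0. \tag{13}$$

During (c) and (d), a server with probability vector $\lambda$ satisfies
$$\beta_0=\lambda_0+\tfrac34\lambda_z,\qquad\lambda_k=\beta_k-\tfrac14\lambda_z\ge\beta_k-\tfrac13\beta_0,\qquad\lambda_j=\beta_j\quad(j\ne0,k). \tag{14}$$
All coordinates of $g$ are equal, so a server sufficiently close to $g$ serves $x_1,\dots,x_{k+1}$. Hence (F3) applies to (c) and (d). To prove the claim, it remains to exclude a non-lumped state of the track at the start of (c).

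*Step 3: a non-lumped state cannot survive (c).* Suppose that $r^*$ is such a state. By (12), its exposed points satisfy (13). Each server thus serves $x_0,\dots,x_{k-1}$ and at least one of $x_k,x_{k+1}$. No exposed point touches all vertices, since otherwise (F1) would make $r^*$ lumped.

It follows from (F1) that there are exactly two servers. They are a point $a$ in the relative interior of the facet $F=\{\beta_{k+1}=0\}$ and a point $b$ in the relative interior of $F'=\{\beta_k=0\}$. Each touches exactly the vertices of its own facet. Since $b$ has the whole unit weight of $x_{k+1}$, its share of $x_0$ is
$$\alpha=\beta_0(b)/\beta_{k+1}(b)\in(1/3,1).$$
We will show that the track must keep these two servers, although $w_0$ eventually falls below $\alpha$.

Let $C$ be the set of points of the track in stage (c) at which $r_j=r_j^*$ for every vertex and $r_z\le\|a-z\|$. This set is closed and contains the given initial point.

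*Servers near $C$.* Take states converging to a point of $C$, and one server of each. Let $q$ and $\lambda$ be subsequential limits of these servers and their probability vectors. Then $q$ is exposed for $r^*$. By (13) and (14), it touches $x_1,\dots,x_{k-1}$ and at least one of $x_k,x_{k+1}$.

The point $q$ also touches $x_0$. This is clear if $\lambda_0>0$. Otherwise $\lambda_z>0$, so $\|q-z\|\le\|a-z\|$. Since $a$ touches $x_0$ and $x_k$, identity (1) gives
$$\|q-z\|^2-\|a-z\|^2=\tfrac34\big(\|q-x_0\|^2-(r_0^*)^2\big)+\tfrac14\big(\|q-x_k\|^2-(r_k^*)^2\big). \tag{15}$$
Both terms are nonnegative, so both vanish. By (F1), we conclude that $q\in\{a,b\}$. Applied to $b$, (15) also gives $\|b-z\|>\|a-z\|$.

Consequently, in every state sufficiently near $C$, each server is close to $a$ or to $b$. A server close to $a$ does not serve $x_{k+1}$. It lies in $F$ and, by (13) and (14), serves $x_1,\dots,x_k$. A server close to $b$ serves neither $x_k$ nor $z$. It lies in $F'$ and serves all its vertices.

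By (F2), such a state has exactly two servers, $a'$ near $a$ and $b'$ near $b$. The share of $x_0$ belonging to $b'$ is
$$\alpha'=\beta_0(b')/\beta_{k+1}(b')\le w_0, \tag{16}$$
and it tends to $\alpha$ as the state approaches $C$.

*Rigidity.* For these states we claim that
$$\text{if }a'\text{ serves }x_0\text{ or }w_0\le\alpha,\text{ then }(a',b')=(a,b). \tag{17}$$
Let $\pi'$ be the array of shares of $a',b'$. Define a second array $\pi$ by giving $b$ its shares from the start of (c) and setting $\pi_{aj}=w_j-\pi_{bj}$. The entry $\pi_{a0}=w_0-\alpha$ may be negative. Since (c) preserves total weight and barycenter, the two rows of $\pi$ still have positive sums and means $a$ and $b$.

For either array, write
$$\mathcal H(\pi;q,q')=\sum_j\big(\pi_{aj}\|x_j-q\|^2+\pi_{bj}\|x_j-q'\|^2\big),$$
where the sum includes $z$. The arrays differ only in how they divide the weights of $x_0,\dots,x_{k-1}$. Each of these sites is equidistant from $a$ and $b$, and each except possibly $x_0$ is equidistant from $a'$ and $b'$. Therefore
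$$\mathcal H(\pi;a,b)=\mathcal H(\pi';a,b)$$
and
$$\mathcal H(\pi;a',b')-\mathcal H(\pi';a',b')=(\alpha'-\alpha)\big(\|a'-x_0\|^2-r_0^2\big).$$
The last expression is zero if $a'$ serves $x_0$. By (16) and (6b), it is nonpositive if $w_0\le\alpha$. In either case, (1) gives
$$\mathcal H(\pi';a',b')\le\mathcal H(\pi';a,b)=\mathcal H(\pi;a,b)\le\mathcal H(\pi;a',b')\le\mathcal H(\pi';a',b').$$
The first inequality is strict unless $(a',b')=(a,b)$. This proves (17). Note that a point of the track with servers $a,b$ belongs to $C$.

*Continuation.* During (c), $w_0$ decreases from $1$ to $1/4$. Let $t^*$ be the time at which $w_0=\alpha$. Near a point of $C$ with time less than $t^*$, we have $\alpha'<w_0$, so $a'$ serves $x_0$. By (17), $C$ is open in the track at such a point. Connectedness shows that $C$ contains every point of the track in (c) before $t^*$. Being closed, it meets the slice at $t^*$.

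From $t^*$ to the end of (c), we have $w_0\le\alpha$. By (17), $C$ is open and closed in this part of the track as well, and so contains it. At the end of (c), relations (16) and (17) give $\alpha=\alpha'\le1/4$. This contradicts $\alpha>1/3$ and proves the claim of Step 2.

*Step 4: positive error.* By induction over the rounds, a $0$-track of the growth schedule with a lumped initial state has only lumped final states. The final simplex contains $B(g,\gamma)$ for some $\gamma>0$.

Reverse the growth schedule, and suppose that the conclusion of the lemma fails for $(n,\rho)$-tracks with $\rho\to0$, where $n$ may vary. At the two-site end, each of these tracks has a state in which some server serves both sites, since otherwise $r_0,r_1\le\rho$. In this state,
$$r_0+r_1\ge\|x_0-x_1\|. \tag{18}$$
At the simplex end, once $2\rho<\gamma$, property (P2) gives a server $a$ with $\bar a$ on the boundary of the simplex. By (1),
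$$\Psi\ge\sum_j\lambda_{aj}\big(\|x_j-g\|^2-r_j^2\big)=\|\bar a-g\|^2-\|\bar a-a\|^2\ge\gamma^2-\rho^2.$$

By Lemma 2.1, a subsequence of these tracks converges to a $0$-track. It has a state with $\Psi\ge\gamma^2$ at the simplex end and a state satisfying (18) at the two-site end. The latter is lumped, because the segment $[x_0,x_1]$ then has at most one exposed point. Read in the direction of the growth schedule, this track contradicts the first sentence of this step. ∎
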